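# Function Value Learning Is a Natural Gradient Method: Implicit Preconditioning by Slack Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** `FUVAL` is a variant of SGD, due to Garrigos, Gower and Schaipp, that computes a scalar Polyak-type step size from one learned target loss per data point. Its authors found no advantage over SGD. We ask what the learned targets do to the iterates, and show that they precondition them by the inverse empirical Fisher matrix, although no matrix is ever formed.

When the target step size $\delta_t$ decays faster than the learning rate, the suboptimality of the last iterate is asymptotically $\frac{\delta_t}{4n}\chi^2_d$, whatever the curvature and the gradient noise. With $\delta_t=n/t$ the last iterate is asymptotically efficient when the Fisher matrix equals the Hessian. We also prove a global bound for smooth Lipschitz convex losses whose leading term depends on the error of the initial targets and not on the size of the gradients. Given the optimal loss values, and for a fixed number of losses, `FUVAL` converges at rate $O(T^{-3/5})$. The idealized Polyak method `SPS`$_+$, which uses the same values, cannot beat $T^{-1/2}$ in the worst case.

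These gains are only guaranteed after many passes over the data, and we have not tested them numerically.

## 1 Introduction

We want to minimize an average of losses,
$$w^*\in\operatorname*{argmin}_{w\in\mathbb R^d}f(w),\qquad f(w):=\frac1n\sum_{i=1}^nf_i(w),\qquad f_*:=f(w^*).$$
At iteration $t$ an index $j_t$ is drawn uniformly and independently of the past, and we take a nonnegative step along $-\nabla f_{j_t}(w^t)$. If the optimal loss values $f_i(w^*)$ are known, one can use the `SPS`$_+$ method
$$w^{t+1}=w^t-\frac{(f_{j_t}(w^t)-f_{j_t}(w^*))_+}{\|\nabla f_{j_t}(w^t)\|^2}\nabla f_{j_t}(w^t).$$

Garrigos, Gower and Schaipp [GGS23] introduced `FUVAL` to learn these values during the run. Their bounds are no better than those of SGD. They conjectured that the learned values go stale, and that large mini-batches are needed to make the method competitive.

A learned value records where the iterates were when its data point was last sampled. Together, the $n$ values form a memory of the trajectory. Our question is: *what does this memory do to the iterates?*

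### 1.1 Function Splitting and FUVAL

Function splitting replaces the problem by that of minimizing $\frac1n\sum_is_i$ subject to $f_i(w)\le s_i$. The slack $s_i$ is the target for the $i$-th loss. Without relaxation ($\gamma=1$ in [GGS23, Algorithm 1]), `FUVAL` is
$$
\begin{aligned}
\tau_t&=\min\Big\{c,\ \frac{(f_{j_t}(w^t)-s^t_{j_t}+\delta_t)_+}{\delta_t+\lambda_t\|\nabla f_{j_t}(w^t)\|^2}\Big\},\\
w^{t+1}&=w^t-\lambda_t\tau_t\nabla f_{j_t}(w^t),\\
s^{t+1}&=s^t+\delta_t(\tau_t-1)e_{j_t}.
\end{aligned}\tag{1}
$$
Here $e_j$ is the $j$-th coordinate vector of $\mathbb R^n$. The sign in the last line is the one derived in [GGS23, Lemmas 3.2 and 3.5]. Apart from evaluating one loss and its gradient, an iteration costs $O(d)$ operations.

The following assumption is in force throughout. It covers Huber regression, and logistic regression whenever a minimizer exists.

**Assumption 1.1.** Each $f_i$ is convex, $G$-Lipschitz and $L$-smooth, $f$ has a minimizer $w^*$, and $1<c<\infty$.

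The restriction $c>1$ is needed. If $c=1$ and $s_i^0\le\inf f_i-G^2\sup_t\lambda_t$ for all $i$, then $\tau_t\equiv1$ and (1) is plain SGD.

We write $\mathbf f(w)=(f_1(w),\dots,f_n(w))$, let $J(w)\in\mathbb R^{n\times d}$ be its Jacobian, and set $s^*=\mathbf f(w^*)$. The *empirical Fisher matrix* is
$$F(w):=\frac1nJ(w)^\top J(w)=\frac1n\sum_{i=1}^n\nabla f_i(w)\nabla f_i(w)^\top .$$

### 1.2 Background

The stochastic Polyak step size was analysed in [LVLL21]. Learned targets and slacks also appear in [GDR21, GBGP22]. The only guarantees for `FUVAL` that we know of are in [GGS23]: a rate $O(\log T/\sqrt T)$, and a bound of SGD type for a relaxed version. For smooth convex losses without interpolation, the best bound we know for `SPS`$_+$ is $O(1/\sqrt T)$ [GGL+25]. Section 3 shows that this exponent is tight for `SPS`$_+$, and that `FUVAL` improves on it using the same information.

The natural gradient method and its efficiency go back to [Ama98]. See [KBH19] for how the empirical Fisher matrix differs from the true one. It is known that explicit preconditioning by $F^{-1}$ gives a stationary covariance proportional to the inverse Hessian [AKW12, MHB17]. Existing cheap implementations change the search direction: TANGO [Oll17] maintains a velocity vector, and the streaming Newton method of [GW23] amortizes the cost of a $d\times d$ matrix. We know of no earlier result in which a scalar step size has this effect.

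The closest analysis is that of Davis, Drusvyatskiy and Jiang [DDJ23]. They show that nonsmooth stochastic methods shadow Riemannian SGD on an active manifold. We borrow this idea, with the graph of $\mathbf f$ as the manifold, and the case of a constant ratio $\delta_t/\lambda_t$ is in the spirit of their theory. Our main conclusions need a ratio that tends to zero, so that the metric degenerates, and our finite-time bound is global. We also use the model-based inequality of [DD19] and the last-iterate argument of [SZ13].

Variance reduction [DBL14] and reshuffling [MKR20] give faster rates on finite sums by changing the direction or the sampling. We do not claim to improve on those methods.

## 2 A fourth viewpoint of FUVAL

In [GGS23], `FUVAL` is presented as a projection method, a prox-linear method and an online SGD method. We add a fourth description.

### 2.1 Natural gradient viewpoint

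The step size $\tau_t$ can be eliminated from (1).

**Lemma 2.1 (Balance Identity).** The iterates of `FUVAL` satisfy
$$\frac{w^{t+1}-w^t}{\lambda_t}+J(w^t)^\top\frac{s^{t+1}-s^t}{\delta_t}=-\nabla f_{j_t}(w^t).\tag{2}$$

*Proof.* The left side equals $-\tau_t\nabla f_{j_t}(w^t)+(\tau_t-1)\nabla f_{j_t}(w^t)$. ∎

To see what (2) suggests, suppose that the targets followed the losses, so that $s^{t+1}-s^t\approx J(w^t)(w^{t+1}-w^t)$. We would get
$$w^{t+1}\approx w^t-\Big(\frac1{\lambda_t}I+\frac n{\delta_t}F(w^t)\Big)^{-1}\nabla f_{j_t}(w^t).$$
This is a damped natural gradient step. Its learning rate is $\delta_t/n$, and $\lambda_t$ only sets the damping.

The approximation is false for a single iteration, because only one target moves. We will show that its errors telescope.

### 2.2 Limit law of the last iterate

**Assumption 2.2.** The function $f$ is $C^3$ near $w^*$, and $H:=\nabla^2f(w^*)$ is positive definite.

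Let $F:=F(w^*)$, which is the covariance of the stochastic gradient at the solution. We use the step sizes
$$\lambda_t=\frac{\lambda}{(t+1)^\alpha},\qquad\delta_t=\frac{\delta}{(t+1)^\beta},\qquad\frac12<\alpha\le\beta\le1 .$$
Define
$$\kappa:=\lim_{t\to\infty}\frac{\delta_t}{\lambda_t},\qquad M:=\kappa I+nF,\qquad P_t:=\Big(\frac1{\lambda_t}I+\frac n{\delta_t}F\Big)^{-1}.$$
We compare `FUVAL` with the damped natural gradient method on the quadratic model of $f$, driven by the same samples:
$$y_{t+1}=y_t-P_t\big(Hy_t+\nabla f_{j_t}(w^*)\big),\qquad y_0=0.\tag{3}$$

**Theorem 2.3 (Implicit Natural Gradient).** Let Assumption 2.2 hold and let $M$ be invertible. Let $\mu$ be the smallest eigenvalue of $M^{-1}H$, and if $\beta=1$ assume that $\mu\delta>1/2$. Then, from any initial point, $s^t\to s^*$ almost surely and
$$\sqrt t\,\big(w^t-w^*-y_t\big)\to0\quad\text{in probability}.$$
Moreover $(w^t-w^*)/\sqrt{\delta_t}\Rightarrow\mathcal N(0,V)$, where $V$ is the unique solution of
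$$AV+VA^\top=M^{-1}FM^{-1},\qquad A:=M^{-1}H-\frac{\mathbb 1_{\{\beta=1\}}}{2\delta}I.\tag{4}$$

The proof is in Appendix B.1. The theorem contains three regimes.

**Corollary 2.4.** Let Assumption 2.2 hold.

1. *(Damping.)* If $\alpha=\beta<1$, then $(f(w^t)-f_*)/\lambda_t$ has a limit law with mean
$$\tfrac14\operatorname{tr}\big[(I+\tfrac{n\lambda}\delta F)^{-1}F\big].$$

2. *(Universal error.)* If $\alpha<\beta<1$ and $F\succ0$, then
$$\frac{4n}{\delta_t}\big(f(w^t)-f_*\big)\Rightarrow\chi^2_d .$$

3. *(Efficiency.)* Let $\alpha<1$, $\delta_t=an/(t+1)$ and $F\succ0$. Suppose that the eigenvalues $\theta_1,\dots,\theta_d$ of $aF^{-1}H$ exceed $1/2$. Then $\sqrt t(w^t-w^*)\Rightarrow\mathcal N(0,\Sigma)$ with
$$\Sigma\preceq\Big(1+\max_i\frac{(\theta_i-1)^2}{2\theta_i-1}\Big)H^{-1}FH^{-1}.$$
If $F=aH$, then $\Sigma=H^{-1}FH^{-1}$.

*Proof.* By Taylor's formula, $(f(w^t)-f_*)/\delta_t\Rightarrow\frac12Z^\top HZ$ with $Z\sim\mathcal N(0,V)$.

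For item 1, multiply (4) by $M$ and take traces to get $2\operatorname{tr}(HV)=\operatorname{tr}(M^{-1}F)$.

In item 2 we have $M=nF$, and $V=H^{-1}/(2n)$ solves (4).

In item 3 we have $\Sigma=anV$. Choose coordinates in which $F=I$ and $H=\operatorname{diag}(\theta_i/a)$. Then (4) gives $\Sigma=\operatorname{diag}(a^2/(2\theta_i-1))$, while $H^{-1}FH^{-1}=\operatorname{diag}(a^2/\theta_i^2)$. ∎

The limit in item 2 does not involve $H$, $F$, $\lambda_t$, $c$ or the initial point, so the asymptotic law of the error is known before the run starts. The small error does not come from taking small steps. Indeed, $\sum_{t<T}\delta_t(\tau_t-1)=\sum_i(s_i^T-s_i^0)$ converges, so the $\delta_t$-weighted average of $\tau_t$ tends to one. SGD with step size $\lambda_t$ has an error of order $\lambda_t\operatorname{tr}F$, which is much larger than $\delta_t$.

Item 3 separates the two methods even at their best rate $1/t$. Suppose that $F=H$, as holds approximately for a well-specified likelihood with large $n$.

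- With $a=1$, the last iterate of `FUVAL` has the covariance of Polyak–Ruppert averaging [PJ92]. The limit law of $t(f(w^t)-f_*)$ has mean $d/2$.
- SGD with step size $b/t$ needs $b>1/(2\sigma_{\min})$ for this rate, where $\sigma_i$ are the eigenvalues of $H$. By [Fab68], the corresponding mean is $\frac12\sum_i\frac{(b\sigma_i)^2}{2b\sigma_i-1}\ge\frac{\operatorname{tr}H}{8\sigma_{\min}}$, which grows with the condition number.

For streaming least squares, a similar loss is unavoidable for SGD schedules fixed without knowing the horizon [GKKN19].

**Remark 2.5 (Batch Size and Scaling).** None of this needs large mini-batches. In the full batch case $n=1$ we have $F=0$, and the preconditioner disappears. The formula for $P_t$ also suggests that $\delta_t$ should scale with $n$, which it does not in the default choices of [GGS23].

## 3 Convergence from a guess of the $f_i(w^*)$'s

Theorem 2.3 is asymptotic. We now show that the preconditioning also appears in a finite-time bound, under Assumption 1.1 alone.

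### 3.1 Convergence analysis

**Theorem 3.1 (Global Convergence).** Run `FUVAL` with any constant step sizes $\lambda,\delta>0$, and let $\bar w^T=\frac1T\sum_{t=0}^{T-1}w^t$. There is a constant $C$, depending only on $c$, such that
$$\mathbb E f(\bar w^T)-f_*\le\frac{4\delta\min\{d,n\}}n+C\left(\frac{\|w^0-w^*\|^2}{\lambda T}+\frac{\|s^0-s^*\|^2}{\delta T}+\frac{n^2L\lambda(\lambda G^2+\delta)^2}{\delta}\right).$$

The proof is in Appendix B.2. The usual noise term $\lambda G^2$ of SGD is absent. In its place are a term that does not involve the gradients and a term of higher order in the step sizes. The reason is that most of each step is normal to the graph of $\mathbf f$, and our Lyapunov function ignores that part.

**Corollary 3.2.** Let $k=\min\{d,n\}$ and let $\Delta\ge0$ satisfy $\frac1n\sum_i(s_i^0-f_i(w^*))^2\le\Delta^2$. With $\lambda=T^{-2/5}$ and $\delta=n\Delta/\sqrt{kT}+T^{-3/5}$,
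$$\mathbb E f(\bar w^T)-f_*\le(C+4)\,\Delta\sqrt{\frac kT}+O(T^{-3/5}).$$
For fixed $c$, the hidden constant is polynomial in $n$, $G$, $L$, $\Delta$ and $\|w^0-w^*\|$.

*Proof.* Substitute into Theorem 3.1, using $(\lambda G^2+\delta)^2/\delta\le2\lambda^2G^4/\delta+2\delta$. ∎

The coefficient of $1/\sqrt T$ is thus governed by the quality of the initial guess, and it vanishes when the guess is exact. For fixed $\Delta>0$, the same leading term holds for every learning rate with $T^{-1/2}\ll\lambda\ll T^{-1/3}$.

### 3.2 Comparison with SGD and SPS$_+$

**Proposition 3.3 (Separation).** For every $T\ge1$ there is a problem with $n=d=2$, $G\le5/4$, $L\le1/4$ and $\|w^0-w^*\|=1$ on which the following hold.

1. For `SPS`$_+$, and for SGD with any deterministic nonnegative step sizes, every fixed convex combination $\bar w$ of $w^0,\dots,w^T$ satisfies $\mathbb Ef(\bar w)-f_*\ge1/(32\sqrt T)$.
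2. `FUVAL` with $s^0=\mathbf f(w^0)$, $\lambda=T^{-2/5}$ and $\delta=T^{-3/5}$ satisfies $\mathbb Ef(\bar w^T)-f_*=O(T^{-3/5})$, with a constant depending only on $c$.

*Proof.* Let $\epsilon=1/(4\sqrt T)$. Let $\phi(x)=x^2/2$ on $[0,1]$ and $\phi(x)=x-1/2$ for $x\ge1$. Take
$$f_{1}(w)=w_1+\epsilon\phi(\|w\|),\qquad f_{2}(w)=-w_1+\epsilon\phi(\|w\|),\qquad w^0=(0,1).$$
Then $w^*=0$, $s^*=0$ and $f(w)=\epsilon\phi(\|w\|)$. Item 2 follows from Theorem 3.1. By Jensen's inequality, item 1 follows once we show $\mathbb E\|\bar w\|\ge1/2$.

For SGD we have $\bar w=w^0-\sum_{t<T}a_t\nabla f_{j_t}(w^t)$ with deterministic $a_t\ge0$. Let $\bar a=\sum_ta_t$. Then $\bar w$ is within $\epsilon\bar a$ of the point $(\sum_t\pm a_t,\,1)$, where the signs are independent and uniform. Khintchine's inequality gives $\mathbb E|\sum_t\pm a_t|\ge\bar a/\sqrt{3T}=:X$. Hence
$$\mathbb E\|\bar w\|\ge\max\{1,X\}-\tfrac{\sqrt3}4X\ge\tfrac12 .$$

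Each step of `SPS`$_+$ projects onto a half-space containing $0$, so $\|w^t\|\le1$. A nonzero step makes the linearization of $f_{j_t}$ vanish, which gives
$$|w_1^{t+1}|=\epsilon\,\big|\langle w^t,w^{t+1}\rangle-\tfrac12\|w^t\|^2\big|\le\tfrac32\epsilon .$$
Thus $|w_1^t|\le\frac32\epsilon$ for all $t$, and every step size is at most $2\epsilon/(1-\epsilon)^2\le4\epsilon$. The second coordinate therefore decreases by at most $4\epsilon^2$ per step, and it is at least $3/4$ up to time $T$. ∎

On this problem, learning the optimal loss values with `FUVAL` is polynomially faster than using their exact values in `SPS`$_+$.

**Remark 3.4 (Shortcomings).** We do not claim that the exponent $3/5$ or the factor $n^2$ in Theorem 3.1 is sharp. Our proofs use bounded steps, so they do not cover $c=\infty$ or losses that are not Lipschitz.

## A Auxiliary Lemmas

Write $z=(w,s)$ and $z^*=(w^*,s^*)$, and let $\mathbb E_t$ denote expectation given $j_0,\dots,j_{t-1}$. For step sizes $\lambda,\delta$ define
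$$\|z\|_{\mathbf D}^2:=\frac{\|w\|^2}\lambda+\frac{\|s\|^2}\delta,\qquad S:=c^2(\lambda G^2+\delta).$$
As in [GGS23], we use the convex penalty functions $g_i(z):=s_i+c(f_i(w)-s_i)_+$. Set
$$\Gamma(z):=\frac1n\sum_{i=1}^ng_i(z)-f_*,\qquad\Gamma_t:=\Gamma(z^t),\qquad\omega:=\min\{1,c-1\}.$$
Since $g_i=f_i+(c-1)(f_i-s_i)_++(s_i-f_i)_+$, we have $\Gamma(z^*)=0$ and
$$\Gamma(z)\ge f(w)-f_*+\frac\omega n\|\mathbf f(w)-s\|_1.\tag{5}$$

The first lemma is the standard estimate for model-based methods [DD19].

**Lemma A.1 (One Step).** Suppose that iteration $t$ uses step sizes $\lambda,\delta$. Then $\|z^{t+1}-z^t\|_{\mathbf D}\le\sqrt S$, and $\Gamma$ is $\sqrt S$-Lipschitz for $\|\cdot\|_{\mathbf D}$. For every $x$ determined by $j_0,\dots,j_{t-1}$,
$$\tfrac12\mathbb E_t\|z^{t+1}-x\|_{\mathbf D}^2\le\tfrac12\|z^t-x\|_{\mathbf D}^2-(\Gamma_t-\Gamma(x))+\tfrac S2.\tag{6}$$

*Proof.* For $\theta\in[0,c]$ we have $\lambda\theta^2G^2+\delta(1-\theta)^2\le S$. This bounds the step. It also bounds the Lipschitz constant of $g_i=\max_{\theta\in[0,c]}\{\theta f_i+(1-\theta)s_i\}$.

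Let $\tilde g$ be obtained from $g_{j_t}$ by linearizing $f_{j_t}$ at $w^t$. It is convex and $\sqrt S$-Lipschitz, lies below $g_{j_t}$, and agrees with it at $z^t$. By [GGS23, Lemma 3.5], the point $z^{t+1}$ minimizes $\tilde g+\frac12\|\cdot-z^t\|^2_{\mathbf D}$. This function is $1$-strongly convex, and its minimum is at least $g_{j_t}(z^t)-S/2$. Therefore
$$g_{j_t}(x)+\tfrac12\|x-z^t\|_{\mathbf D}^2\ge g_{j_t}(z^t)-\tfrac S2+\tfrac12\|x-z^{t+1}\|_{\mathbf D}^2.$$
Average over $j_t$. ∎

In the next two lemmas the step sizes are constant, distances are measured in $\|\cdot\|_{\mathbf D}$, and $R:=\|z^0-z^*\|_{\mathbf D}$.

**Lemma A.2 (Moments of the Gap).** For every $\Lambda>0$,
$$\frac1T\sum_{t<T}\mathbb E\,\Gamma_t\le\frac{R^2}{2T}+\frac S2,\qquad\frac1T\sum_{t<T}\mathbb E\min\{\Gamma_t,\Lambda\}^2\le\Big(\Lambda+\frac S2\Big)\frac{R^2}T+\frac32S^2 .$$

*Proof.* The first bound follows by summing (6) with $x=z^*$.

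For the second, let $d_\ell(z)$ be the distance from $z$ to $\{\Gamma\le\ell\}$, where $\ell\ge0$. If $\Gamma_t\le\ell-S$, then $d_\ell(z^{t+1})=0$ by Lemma A.1. Otherwise apply (6) with $x$ the projection of $z^t$ onto this set. In both cases,
$$\mathbb E_t\,d_\ell(z^{t+1})^2\le d_\ell(z^t)^2-2(\Gamma_t-\ell)_++S\,\mathbb 1_{\{\ell<\Gamma_t+S\}}.$$
Sum over $t$, use $d_\ell(z^0)\le R$, and integrate over $\ell\in[0,\Lambda]$. Since $\int_0^\Lambda2(\Gamma_t-\ell)_+\,d\ell\ge\min\{\Gamma_t,\Lambda\}^2$, we get
$$\sum_{t<T}\mathbb E\min\{\Gamma_t,\Lambda\}^2\le\Lambda R^2+S\sum_{t<T}(\mathbb E\,\Gamma_t+S).$$
Now use the first bound. ∎

Let $\varrho(z)$ be the distance from $z$ to the graph $\mathcal M:=\{(w,\mathbf f(w)):w\in\mathbb R^d\}$. Define
$$U(z):=\tfrac12\|z-z^*\|_{\mathbf D}^2-\tfrac12\varrho(z)^2,\qquad r:=\frac{\sqrt\delta}{4nL\lambda},\qquad k:=\min\{d,n\}.$$

**Lemma A.3 (Descent Near the Graph).** If $\varrho(z^t)\le r$, $\sqrt S\le r$ and $L\lambda\le1$, then
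$$\mathbb E_tU(z^{t+1})-U(z^t)\le-\tfrac12(f(w^t)-f_*)+\frac{2\delta k}n+3c^2L\lambda\,\varrho(z^t)^2 .$$

*Proof.* Drop the index $t$ and write $z^+=z^{t+1}$. Let $\hat z=(\hat w,\mathbf f(\hat w))$ be a point of $\mathcal M$ nearest to $z$. For the inner product $\langle\cdot,\cdot\rangle_{\mathbf D}$, the normal space to $\mathcal M$ at $\hat z$ is spanned by
$$\nu_i:=(\lambda\nabla f_i(\hat w),-\delta e_i),\qquad i=1,\dots,n,$$
and it contains $z-\hat z$. Let $\Pi$ be the orthogonal projector onto the tangent space. Decompose
$$z^+-\hat z=p+q,\qquad p=\sum_ib_i\nu_i,\qquad q=\Pi(z^+-z).$$

*Distance after the step.* We use an estimate of the kind familiar for sets of positive reach [Fed59]. We have $\sqrt\delta\|b\|\le\|p\|_{\mathbf D}\le2r$, so $\|b\|_1\le1/(2L\lambda)$. For $x=(w',\mathbf f(w'))\in\mathcal M$, smoothness gives
$$|\langle\nu_i,x-\hat z\rangle_{\mathbf D}|=\big|f_i(w')-f_i(\hat w)-\langle\nabla f_i(\hat w),w'-\hat w\rangle\big|\le\tfrac{L\lambda}2\|x-\hat z\|_{\mathbf D}^2.$$
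Hence $|\langle p,x-\hat z\rangle_{\mathbf D}|\le\frac14\|x-\hat z\|_{\mathbf D}^2$, and
$$
\begin{aligned}
\|z^+-x\|_{\mathbf D}^2&\ge\|z^+-\hat z\|_{\mathbf D}^2-2\|q\|_{\mathbf D}\|x-\hat z\|_{\mathbf D}+\tfrac12\|x-\hat z\|_{\mathbf D}^2\\
&\ge\|z^+-\hat z\|_{\mathbf D}^2-2\|q\|_{\mathbf D}^2.
\end{aligned}
$$
Minimizing over $x$ bounds $\varrho(z^+)^2$ from below. Expanding the squares then gives
$$U(z^+)-U(z)\le\langle z^+-z,\hat z-z^*\rangle_{\mathbf D}+\|q\|_{\mathbf D}^2.\tag{7}$$

*First-order term.* Smoothness between $w$ and $\hat w$, and convexity between $w$ and $w^*$, give
$$f_j(\hat w)-f_j(w^*)-\langle\nabla f_j(w),\hat w-w^*\rangle\le\tfrac L2\|\hat w-w\|^2 .$$
Since $0\le\tau\le c$,
$$
\begin{aligned}
\langle z^+-z,\hat z-z^*\rangle_{\mathbf D}&=(\tau-1)(f_j(\hat w)-f_j(w^*))-\tau\langle\nabla f_j(w),\hat w-w^*\rangle\\
&\le-(f_j(\hat w)-f_j(w^*))+\tfrac{cL}2\|\hat w-w\|^2 .
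\end{aligned}
$$

*Second-order term.* The vectors $\varepsilon_j:=(0,\sqrt\delta e_j)$ are orthonormal, and
$$z^+-z=-\tau\nu_j-\sqrt\delta\,\varepsilon_j+\tau\lambda\big(\nabla f_j(\hat w)-\nabla f_j(w),0\big).$$
Since $\Pi\nu_j=0$,
$$\|q\|_{\mathbf D}^2\le2\delta\|\Pi\varepsilon_j\|_{\mathbf D}^2+2c^2\lambda L^2\|\hat w-w\|^2 .$$
The projector $\Pi$ has rank $d$, so $\sum_j\|\Pi\varepsilon_j\|_{\mathbf D}^2\le k$.

Finally, smoothness and $\|\nabla f(\hat w)\|^2\le2L(f(\hat w)-f_*)$ imply
$$f(w)-f_*\le2(f(\hat w)-f_*)+L\|\hat w-w\|^2.$$
Average (7) over $j$, insert these bounds, and use $\|\hat w-w\|^2\le\lambda\varrho(z)^2$. ∎

## B Missing Proofs

### B.1 Proof of Theorem 2.3

In this proof $C$ denotes deterministic constants that do not depend on $t$. Let $J=J(w^*)$ and let $\kappa_t=\delta_t/\lambda_t$, which is nonincreasing with limit $\kappa$. Set
$$u_t=w^t-w^*,\qquad v_t=s^t-s^*,\qquad r_t=Ju_t-v_t,\qquad N_t=\tfrac12\big(\kappa_t\|u_t\|^2+\|v_t\|^2\big).$$

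Fix $p\in(1/2,\alpha)$ and $\mu'\in(0,\mu)$ such that $\liminf_tt\mu'\delta_t>p$. This is possible by the hypotheses. We use the following version of Chung's lemma: for $m\in\{1,2\}$ and nonnegative $a_t$,
$$a_{t+1}\le(1-\mu'\delta_t)^ma_t+C\delta_tt^{-mp}\ \text{ for large }t\quad\Longrightarrow\quad a_t=O(t^{-mp}).\tag{8}$$
Indeed, for large $K$ and $t$, the bound $a_t\le Kt^{-mp}$ implies $a_{t+1}\le Kt^{-mp}(1-mp/t)\le K(t+1)^{-mp}$.

**Step 1: the gap controls the error terms.** Convexity and Assumption 2.2 give $\min\{\|u_t\|^2,\|u_t\|\}\le C(f(w^t)-f_*)$. With smoothness, they also give $\|\nabla f(w^t)-Hu_t\|\le C\min\{\|u_t\|^2,\|u_t\|\}$. Next,
$$(r_t)_i=\big(f_i(w^t)-s_i^t\big)-\big[f_i(w^t)-f_i(w^*)-\langle\nabla f_i(w^*),u_t\rangle\big].$$
The square brackets are nonnegative and sum to $n(f(w^t)-f_*)$. By (5),
$$\min\{\|u_t\|^2,\|u_t\|\}+\|\nabla f(w^t)-Hu_t\|+\|r_t\|\le C\,\Gamma_t.\tag{9}$$

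**Step 2: convergence of the targets.** The norms $|z|_t^2:=\kappa_t\|w\|^2+\|s\|^2$ are nonincreasing in $t$. Multiplying (6) by $\delta_t$ therefore gives
$$\tfrac12\mathbb E_t|z^{t+1}-x|_{t+1}^2\le\tfrac12|z^t-x|_t^2-\delta_t(\Gamma_t-\Gamma(x))+C\delta_t\lambda_t.\tag{10}$$
With $x=z^*$ this reads $\mathbb E_tN_{t+1}\le N_t-\delta_t\Gamma_t+C\delta_t\lambda_t$, and the last term is summable. By the Robbins–Siegmund theorem [RS71], almost surely $N_t$ converges and $\sum_t\delta_t\Gamma_t<\infty$. Since $\sum_t\delta_t=\infty$, we have $\Gamma_t\to0$ along a subsequence. By (9), $N_t\to0$ along that subsequence. Thus $N_t\to0$, and $s^t\to s^*$ almost surely.

When $\Gamma_t$ is small, (9) and Taylor's formula give $\frac12u_t^\top Hu_t\le\Gamma_t+C\Gamma_t^{3/2}$. Using $v_t=Ju_t-r_t$ and $\mu M\preceq H$, we get
$$N_t\le\Gamma_t\Big(\frac1\mu+C\sqrt{\Gamma_t}+C(\kappa_t-\kappa)\Big).$$
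Hence, for all sufficiently small $\epsilon>0$ and large $t$,
$$N_t\le\epsilon\quad\Longrightarrow\quad\Gamma_t\ge\mu'N_t.\tag{11}$$
(If $\Gamma_t\ge\mu\epsilon$, the conclusion is immediate.) We fix such an $\epsilon$, small enough also for Step 4.

For large $t_0$, let $\Omega_t$ be the event that $N_l\le\epsilon$ for all $t_0\le l\le t$. Since $N_t\to0$ almost surely, $\mathbb P(\bigcap_t\Omega_t)\to1$ as $t_0\to\infty$. By (10), (11) and (8),
$$\mathbb E[N_t\mathbb 1_{\Omega_t}]=O(t^{-p}).\tag{12}$$

**Step 3: the gap at the last iterate.** We follow [SZ13]. Fix $T\ge2t_0$ and put $m=\lfloor T/2\rfloor$. For $m\le l\le T$, let $a_l=\delta_l\mathbb E[\Gamma_l\mathbb 1_{\Omega_m}]$, and let $\bar a_l$ be the average of $a_l,\dots,a_T$. Let $\varsigma=C\delta_m\lambda_m$, which bounds the last term of (10) for $t\ge m$.

Sum (10) over $t=l,\dots,T$ with $x=z^l$, on the event $\Omega_m$. Since $\delta_t\le\delta_l$, we obtain $\bar a_l\le a_l+\varsigma$. Therefore, for $l<T$,
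$$(T-l)\bar a_{l+1}=(T-l+1)\bar a_l-a_l\le(T-l)\bar a_l+\varsigma.$$
It follows that $a_T\le\bar a_m+\varsigma(1+\log T)$.

Summing (10) with $x=z^*$ and using (12) gives $\bar a_m\le CT^{-p-1}+\varsigma$. Divide by $\delta_T\ge\delta/(T+1)$ and recall that $p<\alpha$. We get $\mathbb E[\Gamma_T\mathbb 1_{\Omega_m}]=O(T^{-p})$. Since the events $\Omega_t$ decrease,
$$\mathbb E[(\Gamma_t+\Gamma_{t+1})\mathbb 1_{\Omega_t}]=O(t^{-p}).\tag{13}$$

**Step 4: the errors telescope.** The iterate $w^t$ moves by $O(\lambda_t)$ per step, which is too fast for our purpose. We evaluate the Jacobian at a slower point instead. Define
$$\tilde u_t:=M^{-1}(\kappa u_t+J^\top v_t),\qquad J_t:=J(w^*+\tilde u_t),\qquad M_t:=\kappa_tI+J_t^\top J .$$
Note that $u_t-\tilde u_t=M^{-1}J^\top r_t$ and $\kappa\lambda_t\le\delta_t$. Hence
$$\|u_t-\tilde u_t\|\le C\Gamma_t,\qquad\|\tilde u_{t+1}-\tilde u_t\|\le C\delta_t,\qquad\|\tilde u_t\|^2\le CN_t.\tag{14}$$

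For the rest of this step we work on $\Omega_t$. If $\epsilon$ is small and $t_0$ is large, then $M_t$ and $M_{t+1}$ are small perturbations of symmetric matrices that dominate $M$. They therefore have uniformly bounded inverses. Put $B_t:=M_t^{-1}J_t^\top$. Since $J(\cdot)$ is Lipschitz and $|\kappa_{t+1}-\kappa_t|\le C/t\le C\delta_t$, we have $\|B_{t+1}-B_t\|\le C\delta_t$.

Multiply the balance identity (2) by $\delta_t$ and replace $J(w^t)$ by $J_t$. By (14) and $\|v_{t+1}-v_t\|\le c\delta_t$, this costs $O(\delta_t\Gamma_t)$. Substituting $v_t=Ju_t-r_t$ gives
$$M_t(u_{t+1}-u_t)-J_t^\top(r_{t+1}-r_t)=-\delta_t\nabla f_{j_t}(w^t)+O(\delta_t\Gamma_t).$$
Define the corrected iterate $x_t:=u_t-B_tr_t$. Then $\|x_t-u_t\|\le C\Gamma_t$, and
$$
\begin{aligned}
x_{t+1}-x_t&=(u_{t+1}-u_t)-B_t(r_{t+1}-r_t)-(B_{t+1}-B_t)r_{t+1}\\
&=-\delta_tM_t^{-1}\nabla f_{j_t}(w^t)+O\big(\delta_t(\Gamma_t+\Gamma_{t+1})\big).
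\end{aligned}
$$

We now linearize this recursion. Let
$$\xi_t:=\delta_t^{-1}P_t\nabla f_{j_t}(w^*)-M_t^{-1}\nabla f_{j_t}(w^t).$$
We have $\delta_t^{-1}P_t=(\kappa_tI+J^\top J)^{-1}$, so (14) and (11) give $\|M_t^{-1}-\delta_t^{-1}P_t\|\le C\sqrt{\Gamma_t}$. Convexity and smoothness give
$$\|\nabla f(w^t)\|^2\le\mathbb E_t\|\nabla f_{j_t}(w^t)-\nabla f_{j_t}(w^*)\|^2\le2L\Gamma_t .$$
Together with (9), these imply $\mathbb E_t\|\xi_t\|^2\le C\Gamma_t$ and $\mathbb E_t\xi_t=-\delta_t^{-1}P_tHx_t+O(\Gamma_t)$. With $\zeta_t:=\xi_t-\mathbb E_t\xi_t$ we conclude that
$$x_{t+1}=x_t-P_t\big(Hx_t+\nabla f_{j_t}(w^*)\big)+\delta_t\zeta_t+\delta_t\psi_t,\tag{15}$$
where
$$\mathbb E_t\zeta_t=0,\qquad\mathbb E_t\|\zeta_t\|^2\le C\Gamma_t,\qquad\|\psi_t\|\le C(\Gamma_t+\Gamma_{t+1}).$$

**Step 5: comparison with (3).** Set $\zeta_t=\psi_t=0$ outside $\Omega_t$, and define
$$x'_{t+1}=(I-P_tH)x'_t+\delta_t\zeta_t,\qquad x''_{t+1}=(I-P_tH)x''_t+\delta_t\psi_t,$$
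with $x'_{t_0}=0$ and the bounded initial value $x''_{t_0}=(x_{t_0}-y_{t_0})\mathbb 1_{\Omega_{t_0}}$. By (15), $x_t-y_t=x'_t+x''_t$ on $\Omega_t$.

The matrix $I-P_tH$ is self-adjoint for the norm $\|x\|_H^2=x^\top Hx$. For large $t$, its operator norm is at most $1-\mu'\delta_t$. By (13),
$$\mathbb E\|x'_{t+1}\|_H^2\le(1-\mu'\delta_t)^2\,\mathbb E\|x'_t\|_H^2+C\delta_t^2t^{-p},$$
$$\mathbb E\|x''_{t+1}\|_H\le(1-\mu'\delta_t)\,\mathbb E\|x''_t\|_H+C\delta_tt^{-p}.$$
Since $\delta_t\le Ct^{-p}$, (8) applies to both recursions. Using $\|x_t-u_t\|\le C\Gamma_t$ and (13) once more,
$$\mathbb E\big[\|u_t-y_t\|\mathbb 1_{\Omega_t}\big]=O(t^{-p}).$$
Here $p>1/2$, and $\mathbb P(\bigcap_t\Omega_t)$ can be made arbitrarily close to one. Hence $\sqrt t(u_t-y_t)\to0$ in probability.

**Step 6: the Gaussian limit.** This step is classical [Fab68]. We have $\delta_t/\delta_{t+1}=1+\mathbb 1_{\{\beta=1\}}\delta_t/\delta+o(\delta_t)$. So $V_t:=\operatorname{Cov}(y_t)/\delta_t$ satisfies
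$$V_{t+1}=V_t-\delta_t\big(AV_t+V_tA^\top-M^{-1}FM^{-1}\big)+o(\delta_t)(1+\|V_t\|).$$
The map $X\mapsto AX+XA^\top$ is self-adjoint and positive definite for the norm $\|H^{1/2}XH^{1/2}\|_{\mathrm{Frob}}$. Hence (4) has a unique solution $V$, and $V_t\to V$.

Finally, $y_t$ is a sum of independent centered terms. The term coming from iteration $l$ has norm at most $C\delta_l((l+1)/t)^p\le Ct^{-p}=o(\sqrt{\delta_t})$. Lindeberg's theorem gives $y_t/\sqrt{\delta_t}\Rightarrow\mathcal N(0,V)$. By Step 5, the same holds for $u_t/\sqrt{\delta_t}$. ∎

### B.2 Proof of Theorem 3.1

Let $\eta:=n^2L\lambda S/\delta$. By Jensen's inequality it suffices to show that
$$\frac1T\sum_{t<T}\mathbb E[f(w^t)-f_*]\le\frac{4\delta k}n+C\Big(\frac{R^2}T+\eta S\Big).\tag{16}$$
If $\eta\ge1/4$, this follows from (5) and the first bound of Lemma A.2. So assume $\eta<1/4$. Since $S\ge\delta$,
$$L\lambda\le\eta<\tfrac14,\qquad\frac S{r^2}=16\eta L\lambda\le4L\lambda\le1.\tag{17}$$

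We combine Lemma A.3, which holds near the graph, with Lemma A.1, which holds everywhere. Define $\chi$ on $[0,\infty)$ by $\chi(0)=0$ and $\chi'(y)=(1-y/r^2)_+$, and let
$$W(z):=\tfrac12\|z-z^*\|_{\mathbf D}^2-\tfrac12\chi(\varrho(z)^2).$$
Since $z^*\in\mathcal M$ and $0\le\chi(y)\le y$, we have $0\le W(z)\le\frac12\|z-z^*\|_{\mathbf D}^2$.

Write $\varrho_t=\varrho(z^t)$, $m_t=\min\{\varrho_t,r\}$ and $a_t=\chi'(\varrho_t^2)=1-m_t^2/r^2$. We claim that
$$\chi(\varrho_{t+1}^2)\ge\chi(\varrho_t^2)+a_t(\varrho_{t+1}^2-\varrho_t^2)-\frac{S(16m_t^2+S)}{r^2}.\tag{18}$$
To see this, note that $|\varrho_{t+1}-\varrho_t|\le\sqrt S\le r$.

- If $\varrho_t\ge2r$, the two values of $\chi$ coincide and $a_t=0$.
- If $\varrho_t<2r$, then $\varrho_t\le2m_t$, so $|\varrho_{t+1}^2-\varrho_t^2|\le\sqrt S(4m_t+\sqrt S)$. Now use that $\chi'$ is $r^{-2}$-Lipschitz.

By (18),
$$
\begin{aligned}
W(z^{t+1})-W(z^t)\le{}&a_t\big(U(z^{t+1})-U(z^t)\big)\\
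&+\frac{1-a_t}2\big(\|z^{t+1}-z^*\|_{\mathbf D}^2-\|z^t-z^*\|_{\mathbf D}^2\big)+\frac{S(16m_t^2+S)}{2r^2}.
\end{aligned}
$$
The first term is present only when $\varrho_t<r$, and then Lemma A.3 applies. For the second, use (6) with $x=z^*$ and $\Gamma_t\ge f(w^t)-f_*$. With (17) we obtain
$$\mathbb E_tW(z^{t+1})-W(z^t)\le-\tfrac12(f(w^t)-f_*)+\frac{2\delta k}n+(3c^2+34)L\lambda m_t^2+2\eta S.\tag{19}$$

It remains to bound $m_t^2$ on average. Comparing $z^t$ with $(w^t,\mathbf f(w^t))\in\mathcal M$ and using (5) gives $\varrho_t\le n\Gamma_t/(\omega\sqrt\delta)$. Let $\Lambda:=S/(4\eta)$, so that $r=n\Lambda/\sqrt\delta$. Then
$$L\lambda m_t^2\le\frac{\eta}{\omega^2S}\min\{\Gamma_t,\Lambda\}^2 .$$
The second bound of Lemma A.2 now gives
$$\frac1T\sum_{t<T}L\lambda\,\mathbb E\,m_t^2\le\frac1{\omega^2}\Big(\frac38\,\frac{R^2}T+\frac32\,\eta S\Big).$$
Take expectations in (19), sum over $t<T$, and use $W\ge0$ and $W(z^0)\le R^2/2$. This proves (16). ∎
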